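\documentclass[11pt,reqno]{article}
\usepackage{amsmath,amssymb,amsthm,enumitem,fullpage}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\eps}{\varepsilon}
\newcommand{\e}{\mathbf e}
\newcommand{\dotp}[2]{\langle #1,#2\rangle}
\setlist[enumerate]{label=(\roman*)}

\begin{document}
\title{The Exact Convergence Condition for Inertial Methods with Viscous and Hessian driven Damping in Non-Convex Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the minimization of a non-convex function by second-order dynamics that combine a viscous damping $\gamma(t)\in[c,C]$ with an explicit or implicit Hessian-driven damping of intensity $\beta$. Maulen-Soto, Fadili and Ochs proved that bounded trajectories converge when the objective is definable and $\beta<2c/C^2$. We replace this restriction by a necessary and sufficient condition on the pair $(\gamma,\beta)$. For the explicit system, bounded trajectories converge for all definable objectives if and only if the operator $-\frac{d^2}{dt^2}+\frac\gamma\beta+\frac{\dot\gamma}2$ is nonnegative at infinity, in a weak sense that only requires $\gamma$ to be measurable. Otherwise convergence fails for a coercive polynomial. For the implicit system the sign of $\dot\gamma$ is reversed, and necessity is proved for uniformly continuous $\gamma$. Consequently, each system converges for all dampings with values in $[c,C]$ exactly when $\beta(\sqrt C-\sqrt c)^2\le4$. We also obtain convergence rates, avoidance of strict saddles under variable damping, and a new stepsize condition for the discrete schemes.
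\end{abstract}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Introduction}

\subsection{Problem statement}
This paper concerns the problem $\min_{x\in\R^d}f(x)$ for a possibly non-convex objective such that
\begin{equation}\label{H0}\tag{$\mathrm H_0$}
f\in C^2(\R^d),\qquad \inf f>-\infty .
\end{equation}
When $f$ is definable in an o-minimal structure, for instance semialgebraic, the Kurdyka-{\L}ojasiewicz (K{\L}) inequality \cite{kur} forces the bounded trajectories of the gradient flow to converge. The same is true of the heavy ball equation \cite{haraux,begout}. To reduce the oscillations of the latter, one adds a damping driven by the Hessian, either explicitly \cite{AABR},
\begin{equation}\label{E}\tag{ISEHD}
\ddot x(t)+\gamma(t)\dot x(t)+\beta\nabla^2f(x(t))\dot x(t)+\nabla f(x(t))=0,
\end{equation}
or implicitly \cite{alecsa},
\begin{equation}\label{I}\tag{ISIHD}
\ddot x(t)+\gamma(t)\dot x(t)+\nabla f(x(t)+\beta\dot x(t))=0 .
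\end{equation}
Here $x(0)=x_0$, $\dot x(0)=v_0$, the geometric damping $\beta>0$ is constant, and the viscous damping satisfies
\begin{equation}\label{Hg}\tag{$\mathrm H_\gamma$}
\gamma\text{ is measurable},\qquad 0<c\le\gamma(t)\le C\quad\text{for all }t\ge0 .
\end{equation}

The main theorem of Maulen-Soto, Fadili and Ochs \cite{MFO} treats \eqref{E} with $\gamma\in C^1$ and $\beta<2c/C^2$. It gives global existence, square integrability of the velocity and the gradient, their decay along bounded trajectories, and convergence of bounded trajectories to critical points when $f$ is definable. A parallel theorem covers \eqref{I}. On the other hand, for constant $\gamma$ the explicit system needs no restriction on $\beta$ \cite{AABR,inna}. It is therefore natural to ask whether a restriction is needed for variable $\gamma$, and if so, which one.

The answer is expressed through two quadratic forms on $H^1(\R)$. For $\sigma=\pm1$, and with $\gamma$ extended by $c$ to negative times, let
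\[
Q^\sigma_\gamma(w)=\int_\R\Big(\dot w^2+\frac{\gamma}{\beta}\,w^2+\sigma\gamma\,w\dot w\Big)\,dt .
\]
If $\gamma$ is smooth, this is the form of the Schr\"odinger operator $-\frac{d^2}{dt^2}+\frac\gamma\beta-\sigma\frac{\dot\gamma}2$. Our condition is
\begin{equation}\label{Q}\tag{$\mathrm Q_\sigma$}
\liminf_{\tau\to+\infty}Q^\sigma_{\gamma(\tau+\cdot)}(w)\ge0\qquad\text{for every }w\in C_c^\infty(\R).
\end{equation}
We write $(\mathrm Q_-)$ and $(\mathrm Q_+)$ for its two versions. Neither involves the objective.

\subsection{Contributions}
\begin{itemize}
\item For every $\beta>0$ and every $\gamma$ obeying \eqref{Hg}, condition $(\mathrm Q_-)$ is \emph{necessary and sufficient} for the convergence of all bounded trajectories of \eqref{E} for all definable objectives. When it fails, a coercive polynomial on $\R^6$ has a bounded trajectory along which even the gradient does not tend to zero (Theorem~\ref{thmE}).
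\item Condition $(\mathrm Q_+)$ plays the same role for \eqref{I}, with $\gamma$ assumed uniformly continuous in the necessity part (Theorem~\ref{thmI}).
\item For both systems, the exact range of $\beta$ for the class \eqref{Hg} is
\[
\beta\,(\sqrt C-\sqrt c)^2\le4,
\]
equality included (Corollary~\ref{cor}). For $c=1$ and $C=2$, this replaces $\beta<0.5$ by $\beta\le12+8\sqrt2\approx23.3$. Beyond this range the two systems differ: a smooth periodic damping can guarantee convergence for either one and not for the other.
\item Under \eqref{Q} we obtain the usual {\L}ojasiewicz rates (Theorem~\ref{rates}). For all $\beta$ and $\gamma$, strict saddles are avoided from almost every initial condition, with no Morse assumption (Theorem~\ref{trap}).
\item The discrete schemes of \cite{MFO} converge whenever $\beta(\sqrt C-\sqrt c)^2<4$, under an explicit bound on the stepsize (Theorems~\ref{discE} and~\ref{discI}).
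\end{itemize}

\subsection{Relation to prior work}
\paragraph{Constant damping.}
Alvarez, Attouch, Bolte and Redont \cite{AABR} proved convergence of the bounded trajectories of \eqref{E} for constant coefficients and analytic $f$. They used the energy $(1+\beta\gamma)f(x)+\frac12\|\dot x+\beta\nabla f(x)\|^2$. Castera, Bolte, F\'evotte and Pauwels \cite{inna} considered nonsmooth tame objectives, and Apidopoulos, Mavrogeorgou and Tsironis \cite{apido} obtained explicit rates under the {\L}ojasiewicz inequality. Hessian damping under generalized convexity assumptions is studied in \cite{hadji,gao}.

\paragraph{Variable damping.}
The closest work is \cite{MFO}. We know of no improvement of its condition $\beta<2c/C^2$ for the class \eqref{Hg}, and of no earlier example in which a definable objective has a bounded non-convergent trajectory in this class. The recent non-convex analysis of Karapetyants and L\'aszl\'o \cite{KL} allows variable coefficients but has no Hessian term. In the open range $\beta(\sqrt C-\sqrt c)^2<4$ we use the energy of \cite{AABR}, with $\gamma$ replaced by $\sqrt{cC}$. The equality case and the general criterion need a different argument, since \eqref{Q} gives no strict dissipation.

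\paragraph{Trap avoidance.}
For constant $\gamma$, avoidance of strict saddles by the continuous dynamics is proved in \cite{castera,MFO} for Morse functions. For \eqref{E} it is proved in \cite{apido} without the Morse assumption. Mu\c sat and Boumal \cite{MB} give a non-autonomous avoidance theorem for maps that share a splitting. We diagonalize the linearized equation by a time-dependent change of variables, and then follow the Lipschitz graph and covering arguments of \cite{lee,MB}.

\paragraph{Techniques.}
Several ingredients are classical. These are the link between nonnegative quadratic forms, Riccati equations and storage functions \cite{hartman,willems}, limiting equations \cite{artstein}, localization by a quadratic partition of unity \cite{cfks}, and the passage from tail $L^2$ bounds to finite length \cite{FS}. The counterexample prescribes an orbit first and interpolates the objective afterwards, as is done for heavy ball cycles in \cite{GTD}. It then uses a Melnikov-type perturbation and the shadowing of a transversal homoclinic orbit \cite{palmer}, in a topological form \cite{ZG}.

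\paragraph{Overview.}
Table~\ref{tab} compares the convergence results for bounded trajectories.
\begin{table}[ht]
\centering\small
\begin{tabular}{|l|l|l|l|l|}\hline
 & System & Viscous damping & Condition & Necessary\\\hline
\cite{AABR} & explicit & constant & none & \\
\cite{MFO} & both & any in $[c,C]$ ($C^1$ or $C^0$) & $\beta<2c/C^2$ & no\\\hline
Here & both & any in $[c,C]$ & $\beta(\sqrt C-\sqrt c)^2\le4$ & yes\\
Here & explicit & a given $\gamma$ & $(\mathrm Q_-)$ & yes\\
Here & implicit & a given $\gamma$ & $(\mathrm Q_+)$ & if $\gamma$ is unif.\ continuous\\\hline
\end{tabular}
\caption{Conditions on the damping coefficients.}\label{tab}
\end{table}

\subsection{Organization of the paper}
Section~\ref{sec:prelim} collects the tools and puts both dynamics in a common first-order form. Section~\ref{sec:E} treats the explicit system. Its proofs are written for the common form, except for three lemmas whose implicit versions are proved in Section~\ref{sec:I}. Section~\ref{sec:end} lists open questions.

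%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Notation and preliminaries}\label{sec:prelim}
The letter $K$ denotes positive constants that may change from line to line. A trajectory is a $C^1$ function with locally Lipschitz derivative that satisfies the equation almost everywhere. It is $C^2$ if $\gamma$ is continuous. A strict saddle is a critical point at which the Hessian has a negative eigenvalue. We use the following known results.

\begin{lemma}[\cite{kur}, {\cite[Lemma 6]{palm}}, \cite{bdls}]\label{definable}
A definable function $f\in C^1(\R^d)$ has finitely many critical values. If $f\equiv\bar f$ on a compact set $\Omega$, there are $\eta>0$ and a concave $\psi\in C^0([0,\eta[)\cap C^1(]0,\eta[)$, with $\psi(0)=0$ and $\psi'>0$, such that
\[
\psi'(f(x)-\bar f)\,\|\nabla f(x)\|\ge1\qquad\text{if }\operatorname{dist}(x,\Omega)<\eta\text{ and }0<f(x)-\bar f<\eta .
\]
\end{lemma}
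If $\psi(s)=Ks^{1-\theta}$ works for $\Omega=\{\bar x\}$, we say that $f$ has {\L}ojasiewicz exponent $\theta$ at $\bar x$.

\begin{lemma}[Whitney \cite{whitney}]\label{whitney}
Let $\Phi,g,H$ be continuous on a compact set $E\subset\R^d$, with values in $\R$, $\R^d$ and the symmetric matrices. Suppose that, uniformly for $y,y'\in E$ as $\Delta=y'-y\to0$,
\[
g(y')-g(y)-H(y)\Delta=o(\|\Delta\|),\quad \Phi(y')-\Phi(y)-\dotp{g(y)}\Delta-\tfrac12\dotp{H(y)\Delta}\Delta=o(\|\Delta\|^2).
\]
Then some $F\in C^2(\R^d)$ satisfies $(F,\nabla F,\nabla^2F)=(\Phi,g,H)$ on $E$.
\end{lemma}

\paragraph{A common first-order form.}
Replacing $x,\gamma,f$ by $x(\beta\,\cdot),\beta\gamma(\beta\,\cdot),\beta^2f$ turns $\beta$ into $1$. It preserves \eqref{Q} and the number $\beta(\sqrt C-\sqrt c)^2$. \emph{Theorems and corollaries are stated for general $\beta$, while auxiliary results and all proofs take $\beta=1$.} Put $b=1-\gamma$ and
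\[
\begin{array}{llll}
\text{for \eqref{E}:}&\sigma=-1,&(z,q)=(x,\ \dot x+\nabla f(x)),&(b_1,b_2)=(1,b);\\[2pt]
\text{for \eqref{I}:}&\sigma=+1,&(z,q)=(x+\dot x,\ \dot x),&(b_1,b_2)=(b,1).
\end{array}
\]
Each equation is then equivalent to the following system for the state $Z=(z,q)$:
\begin{equation}\label{S}\tag{S}
\dot z=b_1q-\nabla f(z),\qquad \dot q=-\gamma q-b_2\nabla f(z).
\end{equation}
We always write $u=\dot z$, so that the second equation also reads $\dot q=-q+b_2u$. The equilibria are the points $(\bar z,0)$ with $\nabla f(\bar z)=0$. Since $\int w\dot w=0$ on $H^1(\R)$,
\begin{equation}\label{Qu}
Q^\sigma_\gamma(w)=\int_\R(w+\sigma\dot w)(w+\sigma\dot w-bw)\,dt .
\end{equation}

\paragraph{Limit dampings.}
The set $\mathcal D$ of measurable functions $\R\to[c,C]$ is weak-$*$ sequentially compact in $L^\infty$. Let $\Gamma\subset\mathcal D$ be the set of weak-$*$ limits of $\gamma(\tau_n+\cdot)$ with $\tau_n\to+\infty$. For fixed $w$, the map $\gamma\mapsto Q^\sigma_\gamma(w)$ is weak-$*$ continuous. Hence
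\begin{equation}\label{hull}
\eqref{Q}\iff Q^\sigma_{\gamma^*}\ge0\text{ on }H^1(\R)\text{ for every }\gamma^*\in\Gamma .
\end{equation}
We will often use the following \emph{compactness principle}. Let $Z_n$ be uniformly bounded solutions of \eqref{S} for data $(\gamma_n,f_n)$. Suppose that $\gamma_n\to\gamma^*$ weak-$*$ and that $\nabla f_n\to\nabla f$ uniformly on a ball containing the $z_n$. Then a subsequence converges locally uniformly to a solution for $(\gamma^*,f)$. Indeed, the $Z_n$ are equi-Lipschitz and the right-hand side of \eqref{S} is affine in $\gamma$, so one can pass to the limit in the integrated equations.

\paragraph{Quadratic objectives.}
For $f(z)=\mu z^2/2$ on $\R$, both dynamics reduce to
\begin{equation}\label{lin}
\dot X=v,\qquad \dot v=-(\gamma+\mu)v-\mu X,
\end{equation}
where $(X,v)=(z,q-\mu z)$ in the explicit case and $(X,v)=(z-q,q)$ in the implicit case. The ratio $r=v/X$ solves
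\begin{equation}\label{ratio}
\dot r=-r^2-(\gamma+\mu)r-\mu .
\end{equation}

\begin{lemma}\label{linear}
Let $\gamma\in\mathcal D$.
\begin{enumerate}
\item If $\mu<0$, equation \eqref{ratio} has solutions $r_\pm$ on $\R$ with $\rho\le\pm r_\pm\le1/\rho$. Here $\rho>0$ is uniform for $\gamma\in\mathcal D$ and $\mu$ in compact subsets of $]-\infty,0[$. In the coordinates $(X,v)=\alpha(1,r_+)+\omega(1,r_-)$, system \eqref{lin} reads $\dot\alpha=r_+\alpha$, $\dot\omega=r_-\omega$.
\item If $\mu>0$, there is a Euclidean norm, independent of $\gamma$ and $t$, in which the solutions of \eqref{lin} satisfy $\frac d{dt}\|(X,v)\|\le-\rho\|(X,v)\|$ for some $\rho>0$. If $\mu=0$, the same holds with $-\rho$ replaced by any prescribed $\eps>0$.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) For small $\rho$, the right-hand side of \eqref{ratio} is positive at $\pm\rho$ and negative at $\pm1/\rho$. Thus $[\rho,1/\rho]$ is forward invariant and $[-1/\rho,-\rho]$ is backward invariant. Take limits of solutions started in these intervals at times $-n$ and $n$, respectively. Then $e^{\int_0^t r_\pm}(1,r_\pm)$ solve \eqref{lin}.
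(ii) Differentiate $\mu X^2+v^2+\eps Xv$ with $\eps$ small, and $\eps^2X^2+v^2$, respectively.
\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Inertial System with Explicit Hessian Damping}\label{sec:E}

\subsection{Continuous-time dynamics}
\subsubsection{Global convergence of the trajectory}

\begin{theorem}\label{thmE}
Let $\beta>0$ and let $\gamma$ obey \eqref{Hg}. For every $f$ satisfying \eqref{H0}:
\begin{enumerate}
\item Each initial condition generates a unique global trajectory $x$ of \eqref{E}.
\item If $\beta(\sqrt C-\sqrt c)^2<4$, then $\dot x$ and $\nabla f\circ x$ belong to $L^2(\R_+;\R^d)$. If in addition $x$ is bounded, they tend to zero and $f(x(t))$ has a limit.
\item If $(\mathrm Q_-)$ holds, $f$ is definable and $x$ is bounded, then $\dot x$ and $\nabla f\circ x$ belong to $L^1\cap L^2$ and tend to zero, and $x(t)$ converges to a critical point of $f$.
\end{enumerate}
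Conversely:
\begin{enumerate}[start=4]
\item If $(\mathrm Q_-)$ fails, then for every $d\ge6$ there are a coercive polynomial $f$ on $\R^d$ and a bounded trajectory $x$ of \eqref{E} such that neither $x(t)$ nor $f(x(t))$ has a limit, and neither $\dot x(t)$ nor $\nabla f(x(t))$ tends to zero.
\end{enumerate}
\end{theorem}

The criterion is easy to decide in many cases.

\begin{corollary}\label{cor}
Let $\sigma=\pm1$, let $\beta>0$ and let $\gamma$ obey \eqref{Hg}.
\begin{enumerate}
\item Condition \eqref{Q} holds if $\beta(\sqrt C-\sqrt c)^2\le4$. Here $c$ and $C$ may be replaced by $\liminf\gamma$ and $\limsup\gamma$.
\item It holds if $\gamma$ is locally absolutely continuous and $\sigma\beta\dot\gamma\le2\gamma$ for large $t$.
\item If $\beta(\sqrt C-\sqrt c)^2>4$, some smooth periodic damping with values in $[c,C]$ violates $(\mathrm Q_\sigma)$ and satisfies $(\mathrm Q_{-\sigma})$.
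\item If $\gamma$ is periodic and not a.e.\ constant, \eqref{Q} fails for all large $\beta$.
\end{enumerate}
In particular, the bounded trajectories of \eqref{E} converge for all $\gamma$ obeying \eqref{Hg} and all definable $f$ obeying \eqref{H0}, in every dimension, if and only if $\beta(\sqrt C-\sqrt c)^2\le4$.
\end{corollary}

\begin{remark}
The condition $\beta<2c/C^2$ implies $\beta(\sqrt C-\sqrt c)^2<2$. Theorem~\ref{thmE} therefore contains every assertion of the main theorem of \cite{MFO}. If $\gamma$ has a limit, or if $\dot\gamma\to0$, all $\beta>0$ are allowed.
\end{remark}

\begin{proof}[Proof of Corollary~\ref{cor}]
(i) For $c\le\gamma\le C$ we have
\begin{equation}\label{alg}
(\gamma-\sqrt{cC})^2-\gamma(\sqrt C-\sqrt c)^2=(\gamma-c)(\gamma-C)\le0 .
\end{equation}
Hence $\dot w^2+\gamma w^2+\sigma(\gamma-\sqrt{cC})w\dot w\ge0$ pointwise, and the integral of this expression is $Q^\sigma_\gamma(w)$. Apply this to the elements of $\Gamma$, which take values between $\liminf\gamma$ and $\limsup\gamma$.

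(ii) Integrate the last term of the form by parts.

(iii) By time reversal it is enough to treat $\sigma=-1$. Let $(\gamma,w)=(C,e^{t\sqrt C})$ for $t<0$ and $(\gamma,w)=(c,e^{-t\sqrt c})$ for $t>0$. Then
\[
Q^-_\gamma(w)=\sqrt C+\sqrt c-\tfrac12(C-c)<0 .
\]
This inequality persists when we approximate $w$ in $H^1$ by a test function and then smooth the jump of $\gamma$ monotonically. After the support of $w$, let $\gamma$ return to $C$ so slowly that $\dot\gamma\le2c$, and repeat periodically. The result violates $(\mathrm Q_-)$, and it satisfies $(\mathrm Q_+)$ by (ii).

(iv) In this item we keep $\beta$ free. Let $\bar\gamma$ be the mean of $\gamma$, let $\phi$ be a primitive of $-\sigma(\gamma-\bar\gamma)$, and let $w=1+\eps\phi$. Over one period,
$\int(\dot w^2+\sigma\gamma w\dot w)=-\eps\int(\gamma-\bar\gamma)^2+O(\eps^2)$, which is negative for small $\eps>0$. It stays negative after adding $\beta^{-1}\int\gamma w^2$ if $\beta$ is large. Cut $w$ off outside a large number of periods and use \eqref{hull}.
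\end{proof}

The proof of Theorem~\ref{thmE}(iii) has a global part, which shows that the velocity vanishes, and a local part, which deduces finite length. Only the global part uses \eqref{Q}.

\begin{lemma}[explicit case]\label{boundE}
If $x$ is bounded, so is $Z$.
\end{lemma}
\begin{proof}
We have $z=x$ and $\dot q=-\gamma q-b\nabla f(x)$, with $\gamma\ge c$.
\end{proof}

For a locally Lipschitz scalar function $m$, set $\delta_m=2m-\frac12(b+m)^2-\sigma\dot m$. Whenever $u=w+\sigma\dot w$, expanding the square gives
\begin{equation}\label{square}
\dotp u{u-bw}=\Big\|u-\frac{b+m}2w\Big\|^2+\frac{\delta_m}2\|w\|^2+\frac\sigma2\frac d{dt}\big(m\|w\|^2\big).
\end{equation}

\begin{lemma}\label{riccati}
If $\gamma\in\mathcal D$ and $Q^\sigma_\gamma\ge0$, there is a bounded Lipschitz function $m\ge0$ on $\R$ with $\delta_m=0$.
\end{lemma}
\begin{proof}
By time reversal, assume $\sigma=1$. Fix $M>4(C+1)$, so that $(b+M)^2>4M$. Solve $\dot m=2m-\frac12(b+m)^2$ forward from $m(-n)=M$. The solution stays at most $M$.

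Suppose it first vanishes at a time $t_*$. On $[-n,t_*]$, define $w$ by $w(-n)=1$ and $w+\dot w=\frac{b+m}2w$. Extend $w$ affinely to the value $0$ at $-n-1$, by $0$ before that time, and by $w(t_*)e^{t_*-t}$ after $t_*$. In \eqref{Qu}, the affine piece contributes at most $2(C+1)$, the middle piece contributes $-M/2$ by \eqref{square}, and the last piece contributes $0$. Thus $Q^+_\gamma(w)<0$, a contradiction.

So $0<m\le M$ on $[-n,+\infty[$. Let $n\to\infty$ and apply the Arzel\`a-Ascoli theorem.
\end{proof}

\begin{proposition}\label{entire}
Let $\gamma\in\mathcal D$ satisfy $Q^\sigma_\gamma\ge0$, and let $Z$ be a bounded solution of \eqref{S} on $\R$. As $t\to\pm\infty$, we have $q\to0$, $\nabla f(z)\to0$ and $f(z)\to f_\pm$. Moreover $f_+<f_-$, unless $Z$ is an equilibrium.
\end{proposition}
\begin{proof}
The bounded solution of $w+\sigma\dot w=u$ is
\begin{equation}\label{w}
w(t)=\int_0^\infty e^{-s}u(t-\sigma s)\,ds=\sigma z(t)-\sigma\int_0^\infty e^{-s}z(t-\sigma s)\,ds .
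\end{equation}
In the implicit case $w=q$. In the explicit case $\frac d{dt}\dotp qw=b\dotp uw-\dotp qu$. Since $\frac d{dt}f(z)=\dotp{b_1q-u}u$, in both cases
\begin{equation}\label{work}
\frac d{dt}\Big(f(z)+\frac{1-\sigma}2\dotp qw\Big)=-\dotp u{u-bw}.
\end{equation}
Let $m\ge0$ be any bounded Lipschitz function with $\delta_m\ge0$, and put
\[
W=f(z)+\frac{1-\sigma}2\dotp qw+\frac\sigma2m\|w\|^2 .
\]
By \eqref{square},
\[
\dot W=-\Big\|u-\frac{b+m}2w\Big\|^2-\frac{\delta_m}2\|w\|^2\le0 .
\]

\emph{Step 1: if $W$ is constant, $Z$ is an equilibrium.} In this case $w+\sigma\dot w=u=\frac{b+m}2w$. If $w\equiv0$, then $u=0$. The bounded function $q$ then solves $\dot q=-q$ and so vanishes, as required.

Otherwise $w=\phi\,\e$ and $u=\nu\,\e$, where $\e$ is a fixed unit vector, $\phi>0$ and $2\nu=(b+m)\phi$. Moreover $\delta_m=0$. The function $P=m\phi\ge0$ then satisfies
\begin{equation}\label{P}
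\sigma\dot P=P-b\nu,\qquad \nabla f(z)=\sigma(\nu-P)\,\e .
\end{equation}
The first identity follows from $\delta_m=0$ and $\sigma\dot\phi=\nu-\phi$. For the second, in the implicit case $\nabla f(z)=(b\phi-\nu)\e=(\nu-P)\e$. In the explicit case $q$ and $P\e$ are both bounded solutions of $\dot y=-y+bu$, so $q=P\e$ and $\nabla f(z)=(P-\nu)\e$.

By \eqref{P}, $\nu=P+\sigma\dotp{\nabla f(z)}\e$ is Lipschitz, and
\[
\sigma\dot\nu=P+(\lambda-b)\nu,\qquad\lambda=\dotp{\nabla^2f(z)\e}\e .
\]
Suppose $\nu(t_*)\le0$ for some $t_*$. Since $P\ge0$, this linear equation gives $\nu(t_*-\sigma s)\le0$ for all $s\ge0$. Then \eqref{w} gives $\phi(t_*)\le0$, which is false. So $\nu>0$ on $\R$.

As $z$ is bounded, $\nu$ is integrable. Being Lipschitz, it tends to $0$ at $\pm\infty$, and so do $\phi$ and $P$. Since $W$ is constant, $f(z)+P^2/2$ has the same limit at both ends. But \eqref{P} gives
\[
\sigma\frac d{dt}\Big(f(z)+\frac{P^2}2\Big)=(\nu-P)^2+\gamma P\nu>0 .
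\]
This contradiction completes Step 1.

\emph{Step 2: conclusion.} Take $m$ from Lemma~\ref{riccati}. The function $W$ is bounded and non-increasing, so it has limits $f_\pm$ at $\pm\infty$. Let $t_n\to\pm\infty$. Along a subsequence, the translates of $\gamma$ by $t_n$ converge weak-$*$, and those of $Z$ and $m$ converge locally uniformly. By \eqref{w}, so do those of $w$.

The inequality $\delta_m\ge0$ passes to the limit, by weak lower semicontinuity of $\int(b+m)^2$ on bounded intervals. The function $W$ of the limit is constant, so the limit is an equilibrium by Step 1. As $(t_n)$ was arbitrary, $q$, $w$ and $\nabla f(z)$ tend to $0$, and $f(z)\to f_\pm$. Finally, if $f_+=f_-$, then $W$ is constant and Step 1 applies to $Z$ itself.
\end{proof}

We turn to the local part. It rests on a linear estimate that holds for all dampings.

\begin{lemma}\label{frozen}
Given $L>0$, there are $K_1,K_2>0$ with the following property. Let $\gamma\in\mathcal D$, let $H$ be a constant symmetric matrix with $\|H\|\le L$, and let $G,v:\R\to\R^d$ be Lipschitz with compact support. Put $p_1=\dot G-Hv$ and $p_2=\dot v+(\gamma+H)v+G$. Then
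\[
\int\big(\|G\|^2+\|v\|^2\big)\le-K_1\int\dotp Gv+K_2\int\big(\|p_1\|^2+\|p_2\|^2\big).
\]
\end{lemma}
\begin{proof}
Diagonalizing $H$, we may take $d=1$ and $H=\mu\in[-L,L]$.

Let $\mu\ge-c/2$. Integrating $p_2v$ and $p_1v+p_2G$ gives
\[
\frac c4\int v^2\le-\int Gv+\frac1c\int p_2^2,\qquad
\int G^2=\int\big(\mu v^2-(\gamma+\mu)Gv+p_1v+p_2G\big).
\]
By Young's inequality, the second relation implies $\int G^2\le K\int(v^2+p_1^2+p_2^2)$. Together with the first, this proves the estimate and fixes $K_1$.

Let $\mu<-c/2$. The pair $(G/\mu,v)$ solves \eqref{lin} with source term $(p_1/\mu,p_2)$. In the coordinates of Lemma~\ref{linear}(i), $|\dot\alpha-r_+\alpha|+|\dot\omega-r_-\omega|\le K(|p_1|+|p_2|)$. Since $\int\alpha\dot\alpha=\int\omega\dot\omega=0$, we get $\int(G^2+v^2)\le K\int(p_1^2+p_2^2)$. This also bounds $K_1\int Gv$, so it suffices to enlarge $K_2$.
\end{proof}

\begin{proposition}\label{local}
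Assume \eqref{H0} and \eqref{Hg}. Let $f$ be definable, and let $x$ be a bounded trajectory of either system with $\dot x\to0$. Then $N=(\|\nabla f(x)\|^2+\|\dot x\|^2)^{1/2}$ tends to zero and belongs to $L^1\cap L^2$.
\end{proposition}
\begin{proof}
Put $G=\nabla f(x)$, $v=\dot x$ and $H=\nabla^2f(x)$. Then
\[
\dot G=Hv,\qquad \dot v+(\gamma+H)v+G=p,
\]
where $p=0$ in the explicit case and $p=o(\|v\|)$ in the implicit case. Hence $|\dot N|\le KN$. Integrating the second equation over $[t,t+1]$ and using $\dot G\to0$, we get $G\to0$. Thus $N\to0$.

Choose $\chi\in C_c^\infty(]-1,1[)$ with $\sum_{k\in\mathbb Z}\chi(\cdot-k)^2=1$, and set $\chi_k=\chi(\cdot/\ell-k)$ for $\ell\ge1$. Since $\dot x\to0$, after some time depending on $\ell$ we have $\|p\|\le\|v\|/\ell$, and $H$ varies by at most $1/\ell$ on intervals of length $2\ell$. Take $t$ beyond that time and $s>t+2$. Let $\vartheta$ equal $1$ on $[t+1,s-1]$, vanish outside $[t,s]$, and be affine in between.

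Apply Lemma~\ref{frozen} to $\chi_k\vartheta\,(G,v)$, with $H$ frozen at a point of the support of $\chi_k\vartheta$. The squared residuals, summed over $k$, are at most $K(\ell^{-2}\vartheta^2+\dot\vartheta^2)N^2$, with $K$ independent of $\ell$. For $\ell$ large and now fixed, we obtain
\[
\frac12\int\vartheta^2N^2\le-K_1\int\vartheta^2\dotp Gv+K\int\dot\vartheta^2N^2 .
\]
We have $\dotp Gv=\frac d{dt}f(x)$. On the two end intervals, $N$ is at most $KN(t)$ and $KN(s)$, respectively. Therefore
\[
\int_t^sN^2\le2K_1\big(f(x(t))-f(x(s))\big)+K\big(N(t)^2+N(s)^2\big).
\]
It follows that $N\in L^2$. Hence $\frac d{dt}f(x)\in L^1$, and $f(x(t))$ has a limit $f_\infty$. Letting $s\to\infty$, we find $K_3>0$ such that, for large $t$,
\[
Y(t):=\frac1{K_3}\int_t^\infty N^2\le\max\big\{f(x(t))-f_\infty,\ N(t)^2\big\}.
\]

If $Y$ vanishes at some time, $N$ is eventually zero and we are done. Otherwise take $\psi$ from Lemma~\ref{definable} for the set of cluster points of $x$, and put $\varphi(s)=\psi(s)+2\sqrt s$. For large $t$, either $N^2\ge Y$ or $f(x)-f_\infty\ge Y$. In the second case $\psi'(Y)N\ge\psi'(f(x)-f_\infty)N\ge1$, by concavity. So $\varphi'(Y)N\ge1$ in both cases, and $-\frac d{dt}\varphi(Y)=\varphi'(Y)N^2/K_3\ge N/K_3$. We conclude that
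\begin{equation}\label{tail}
\int_t^\infty N\le K_3\,\varphi(Y(t)),\qquad \dot Y\le-\frac1{K_3\,\varphi'(Y)^2}.
\end{equation}
In particular $N\in L^1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thmE}(i)--(iii)]
For a constant $m>0$, the energy $V=f(z)+\frac m2\|q\|^2$ satisfies
\begin{equation}\label{V}
-\dot V=\|u\|^2-(b_1+mb_2)\dotp qu+m\|q\|^2 .
\end{equation}
\begin{enumerate}
\item Carath\'eodory's theorem gives a unique maximal solution of \eqref{S}. By \eqref{V}, $\dot V\le-\frac12\|u\|^2+K(V-\inf f)$. On bounded time intervals, $q$ is thus bounded and $u\in L^2$. So $Z$ cannot blow up.

\item Let $a=1+\sqrt{cC}$ and $m=a^\sigma$. By \eqref{alg},
\begin{equation}\label{discr}
\frac{(b_1+mb_2)^2}{4m}=\frac{(a+b)^2}{4a}=1+\frac{(\gamma-\sqrt{cC})^2-4\gamma}{4a}\le1-\frac{c\,\big(4-(\sqrt C-\sqrt c)^2\big)}{4a}<1 .
\end{equation}
The right-hand side of \eqref{V} is therefore uniformly positive definite. So $V$ converges, and $u$, $q$ and $\nabla f(z)=b_1q-u$ belong to $L^2$. If $x$ is bounded, then $Z$ is bounded by Lemma~\ref{boundE}. Thus $q$ and $\nabla f(z)$ are Lipschitz and tend to zero, and $f(z)$ converges.

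\item By Proposition~\ref{local}, it suffices to show that $q\to0$ and $\nabla f(z)\to0$. The state $Z$ is bounded. Every locally uniform limit $Z^*$ of translates $Z(t_n+\cdot)$, with $t_n\to+\infty$, solves \eqref{S} on $\R$ for some $\gamma^*\in\Gamma$. By \eqref{hull}, Proposition~\ref{entire} applies to $Z^*$. The closure of the range of $Z^*$ consists of cluster points of $Z$. Hence some equilibria are cluster points of $Z$.

Among the finitely many values of $f$ at these equilibria, let $f_0$ be the least. Set
\[
D=\|q\|+\|\nabla f(z)\|+|f(z)-f_0| .
\]
There are $s_n\to+\infty$ with $D(s_n)\to0$. Suppose $\limsup D>0$. Choose $\eps>0$ smaller than $\limsup D$ and smaller than the distance from $f_0$ to any other critical value. Let $t_n$ be the first time after $s_n$ at which $D=\eps$, and let $Z^*$ be a limit of $Z(t_n+\cdot)$.

Since $D=\eps$ at $Z^*(0)$, the solution $Z^*$ is not an equilibrium. By uniqueness it never passes through one, which forces $t_n-s_n\to\infty$. Thus $D\le\eps$ along $Z^*$ for $t\le0$, and so $f_-=f_0$. Proposition~\ref{entire} gives $f_+<f_0$. But $f_+$ is the value of $f$ at an equilibrium that is a cluster point of $Z$. This contradicts the choice of $f_0$. Hence $D\to0$.\qedhere
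\end{enumerate}
\end{proof}

\subsubsection{Necessity of the damping condition}\label{sec:nec}
We now prove Theorem~\ref{thmE}(iv). By \eqref{Qu} and \eqref{work}, a negative direction of the form describes a motion along which the objective increases. We use this gain to build an orbit that leaves a saddle and returns to it. We then show that some trajectory repeats this excursion infinitely often.

Until the end of the proof of Proposition~\ref{homoclinic}, $\gamma$ is an element of $\mathcal D$ such that \emph{$Q^\sigma_\gamma$ takes a negative value and $b_1$ is continuous}. The second requirement is automatic in the explicit case. Let $\mu=\min(c,c^2)/4$ in the explicit case and $\mu=4$ in the implicit case, and put
\[
A=\operatorname{diag}(-C,\mu,\mu,\mu,\mu,\mu).
\]
Applied to each diagonal entry, Lemma~\ref{linear} gives time-dependent linear coordinates $(\alpha,\omega)\in\R\times\R^{11}$ for $Z$. They are uniformly equivalent to the original ones, and $\alpha$ depends only on the first pair $(z_1,q_1)$. For the objective $\frac12\dotp{Az}z$ and some $\rho>0$,
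\begin{equation}\label{hyp}
\dot\alpha=r_+\alpha,\quad r_+\ge\rho,\qquad \tfrac d{dt}\|\omega\|\le-\rho\|\omega\| .
\end{equation}

A \emph{motion} with input $g\in C^1(\R)$ is a scalar solution of
\begin{equation}\label{motion}
\dot z=b_1q-g,\qquad\dot q=-\gamma q-b_2g .
\end{equation}
Note that $z\in C^1$. A motion is \emph{admissible} if it vanishes near $-\infty$ and $g=\mu z$ near $+\infty$. Admissible motions decay exponentially. A motion that vanishes near $-\infty$ can be made admissible without changing it before a given time: cut off $k=g-\mu z$ after that time, and solve \eqref{motion} with $g=\mu z+k$.

Fix a time $t_*$. For $g\in L^1(]-\infty,t_*[)$, consider the solution of \eqref{motion} that tends to $0$ at $-\infty$. Its state at $t_*$ is a continuous linear function of $g$. We call the states so obtained \emph{reachable}. They form a finite-dimensional space, so by density they are all obtained with $g\in C_c^\infty(]-\infty,t_*[)$. Consequently, by adding such a test function to an input, we can \emph{steer} the state at $t_*$ to any reachable value.

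Every $u\in L^1(]-\infty,t_*[)$ occurs as $\dot z$: take $q(t)=\int_{-\infty}^te^{s-t}b_2u\,ds$ and $g=b_1q-u$. The reachable states are thus the pairs $(\int u,\int e^{s-t_*}b_2u)$. The constant $1$ is not a multiple of $e^sb_2(s)$ on $]-\infty,t_*[$, so $(1,0)$ is always reachable. If $b_2\equiv1$, every state is reachable.

\begin{lemma}[explicit case]\label{monE}
\leavevmode
\begin{enumerate}
\item For every $t_*$, some admissible motion satisfies $g=\mu z$ and $z>0>\dot z$ on $[t_*,+\infty[$.
\item The motion $(z^+,q^+)$ with $g=-Cz$, $\alpha=e^{\int_0^tr_+}$ and $\omega=0$ satisfies $z^+>0$ and $\dot z^+>0$.
\item At every time, the state $(z_1,q_1)=(1,b_2)$ has a positive $\alpha$-coordinate.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) The right-hand side of \eqref{ratio} is negative at $r=0$ and positive at $r=-c/2$. The solution with $g=\mu z$ and state $(1,0)$ at $t_*$ has $r(t_*)=-\mu\in\,]-c/2,0[$. So $r$ stays in this interval, and $z=X$ is positive with $\dot z<0$. Extend the input to a $C^1$ function vanishing near $-\infty$, and steer the state at $t_*$ to $(1,0)$.

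(ii) Here $z^+=\alpha$.

(iii) We have $(X,v)=(1,b+C)$, with $b+C\ge1$, and $\alpha=(v-r_-X)/(r_+-r_-)$.
\end{proof}

Since the form of a constant damping is nonnegative, $\gamma$ is not constant. Fix $t_1$ in the support of the distribution $\dot\gamma$, with $b_1(t_1)\ne0$. This is also possible in the implicit case, because a continuous non-constant $b$ cannot be locally constant on $\{b\ne0\}$. We choose six motions.
\begin{itemize}
\item \emph{Motion 1.} Cut off the input $-Cz^+$ so that it vanishes on $[t_1-1,+\infty[$, and steer the state at $t_1-1$ to $0$. This motion vanishes on $[t_1-1,+\infty[$. It equals $(z^+,q^+)$ on $]-\infty,t_0]$ for some $t_0<t_1-1$.
\item \emph{Motions 2 and 3.} Motion 2 is given by Lemma~\ref{monE}(i) with $t_*=t_0$. It vanishes on some half-line $]-\infty,t_0']$. Motion 3 is given by the same lemma with $t_*=t_0'$.
\item \emph{Motions 4 and 5.} By steering, take motion 4 admissible with $(q,g,\dot g)(t_1)=(0,0,1)$. Motion 5 is zero in the explicit case. In the implicit case, take it admissible with $(q,g,\dot g)(t_1)=(1,0,0)$.
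\item \emph{Motion 6.} Take it admissible and such that $\sum_{i=1}^6\int_\R g_i\dot z_i=0$.
\end{itemize}

The last choice is where the negativity of the form enters. The integral $\int g\dot z$ is quadratic in the motion, so it suffices to show that it takes both signs on admissible motions. The form $Q^\sigma_\gamma$ takes a negative value by assumption, and positive values on rapidly oscillating functions. Test functions with zero integral are dense in $H^1(\R)$, so it takes both signs on them.

For such a test function $w$, set $u=w+\sigma\dot w$, $z=\int_{-\infty}^tu$, $q=\int_{-\infty}^te^{s-t}b_2u\,ds$ and $g=b_1q-u$. These functions belong to $L^2$ and solve \eqref{motion}. The computation behind \eqref{work} gives $\int gu=-Q^\sigma_\gamma(w)$. By Lemma~\ref{linear}(ii), system \eqref{motion} with $g=\mu z+k$ has a unique $L^2$ solution for each $k\in L^2$, and it depends continuously on $k$ in $H^1$. Approximating $k=g-\mu z$ by test functions therefore yields admissible motions with $\int g\dot z$ arbitrarily close to $-Q^\sigma_\gamma(w)$.

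From now on $z,q,g,u$ denote the $\R^6$-valued functions formed by the six motions. They have two properties.
\begin{enumerate}[label=(\alph*)]
\item The curve $z$ is injective, $z$ and $u$ never vanish, and $Z\to0$ at $\pm\infty$. Indeed, $z_1,u_1>0$ on $]-\infty,t_0]$, and $z_2>0>u_2$ on $[t_0,+\infty[$. Suppose $z(s)=z(t)$ with $s<t$. The first coordinate forces $t>t_0$, the second then forces $s>t_0'$, and the third gives a contradiction.
\item Let $\Phi(t)=\int_{-\infty}^t\dotp gu$. Outside some compact interval $I\supset[t_1-1,t_1+1]$, we have $g=Az$ and $\Phi=\frac12\dotp{Az}z$. Near $+\infty$ this uses the choice of motion 6.
\end{enumerate}

Let $H(t)$ be continuous and symmetric, with $Hu=\dot g$. If $H$ is the Hessian of the objective along $z$, the variational equation of \eqref{S} is
\begin{equation}\label{var}
\dot\xi=b_1\pi-H\xi,\qquad\dot\pi=-\gamma\pi-b_2H\xi .
\end{equation}
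The next lemma says that a variation of the orbit cannot be everywhere tangent to it, because $\gamma$ is not constant.

\begin{lemma}[explicit case]\label{tanE}
If $(\xi,\pi)$ is a nonzero solution of \eqref{var}, then $\xi(t)\notin\R u(t)$ for some $t\in\,]t_1-1,t_1+1[$.
\end{lemma}
\begin{proof}
At $t_1$, the fourth coordinate of $u\ne0$ is $0$, and that of $2g+\dot g$ is $1$. So these vectors are independent on an open interval $J\subset\,]t_1-1,t_1+1[$ containing $t_1$. Suppose $\xi=\phi u$ on $J$. The functions $u=q-g$ and $\phi$ are locally Lipschitz, and $\dot u=-\gamma u-g-\dot g$. The first equation of \eqref{var} gives
\[
\pi=\zeta u-\phi g,\qquad\zeta=\dot\phi-\gamma\phi\quad\text{a.e.}
\]
In particular $\zeta$ has a locally Lipschitz representative. Substituting in the second equation gives $\dot\zeta\,u-\dot\phi\,(2g+\dot g)=0$. Hence $\phi$ and $\zeta=-\gamma\phi$ are constant. As $\gamma$ is not a.e.\ constant on $J$, we get $\phi=\zeta=0$. Thus $(\xi,\pi)=0$, a contradiction.
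\end{proof}

\begin{proposition}\label{homoclinic}
There is $F\in C^2(\R^6)$, equal to $\frac12\dotp{Az}z$ on a closed ball $B_0$ centered at $0$, for which $Z$ solves \eqref{S} and the following holds for all large $T$. The coordinates of $Z(-T)$ are $(\alpha_0,0)$ with $\alpha_0>0$. The $\alpha$-coordinate at time $T$ of the solution issued from $(s,0)$ at time $-T$, as a function of $s$, has a simple zero at $\alpha_0$.
\end{proposition}
\begin{proof}
\emph{Step 1: the Hessian along the orbit.} With $y=\dot g-Au$, set
\[
H=A+\frac{yu^\top+uy^\top}{\|u\|^2}-\frac{\dotp yu\,uu^\top}{\|u\|^4}.
\]
This matrix is continuous and symmetric, satisfies $Hu=\dot g$, and equals $A$ outside $I$. For $t\ge t_1-1$ we have $u_1=y_1=0$, so $H\e_1=-C\e_1$, where $\e_1$ is the first basis vector. On this half-line the first pair of coordinates of \eqref{var} decouples.

Let $\Xi=(\xi,\pi)$ be the solution of \eqref{var} that equals $Z$ near $-\infty$. We want the $\alpha$-coordinate of $\Xi$ to be nonzero after $I$. If it is zero, we perturb $H$ as follows.

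Let $\xi^\perp$ be the component of $\xi$ orthogonal to $u$. By Lemma~\ref{tanE}, there is a continuous $\kappa\ge0$, supported in $]t_1-1,t_1+1[$, with $\kappa\xi^\perp\not\equiv0$. The symmetric matrix
\[
\Theta=-\kappa\big(\xi^\perp\e_1^\top+\e_1(\xi^\perp)^\top\big)
\]
satisfies $\Theta u=0$. Replace $H$ by $H+\eps\Theta$ and differentiate $\Xi$ with respect to $\eps$ at $0$. The derivative vanishes up to time $t_1-1$. Afterwards its first pair solves the decoupled equation with source term
\[
-(\Theta\xi)_1\,(1,b_2)=\kappa\,\big(\|\xi^\perp\|^2+\xi_1^2\big)\,(1,b_2).
\]
By Lemma~\ref{monE}(iii) and \eqref{hyp}, the $\alpha$-coordinate of this derivative is positive after $I$. So $H+\eps\Theta$ has the desired property for small $\eps\ne0$. We rename it $H$.

\emph{Step 2: the objective.} By (a), we can choose $B_0$ disjoint from $z(I)$. On the compact set $E=B_0\cup z(\R)$, prescribe the jet $(\Phi(t),g(t),H(t))$ at $z(t)$, and the jet of $\frac12\dotp{Az}z$ on $B_0$. By (b) this is consistent, and on $E\setminus z(I)$ it is the jet of a quadratic.

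Near a point of $z(I)$, property (a) shows that $E$ is a short arc on which $\|z(s')-z(s)\|\ge|s'-s|/K$. On this arc, the first remainder in Lemma~\ref{whitney} equals $\int_s^{s'}(H(t)-H(s))u(t)\,dt=o(|s'-s|)$. The derivative of the second remainder with respect to $s'$ is the scalar product of the first with $u(s')$. So the second is $o(|s'-s|^2)$. Lemma~\ref{whitney} now provides $F$.

By construction, $Z$ solves \eqref{S} for $F$, and its variational equation is \eqref{var}. The function in the statement vanishes at $\alpha_0$ because motion 1 vanishes at $T$. Its derivative there is the $\alpha$-coordinate of $\Xi(T)/\alpha_0$, which is not zero.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thmE}(iv)]
It is enough to take $d=6$, since one can add the squares of the other variables. Now $\gamma$ denotes the original damping again, and $(\alpha,\omega)$ the associated coordinates.

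By \eqref{hull}, there are $\tau_n\to+\infty$ such that $\gamma(\tau_n+\cdot)\to\gamma^*$ weak-$*$ and $Q^\sigma_{\gamma^*}$ takes a negative value. Along a subsequence, $r_\pm(\tau_n+\cdot)$ converge locally uniformly to solutions of \eqref{ratio} for $\gamma^*$ with the same bounds. We use these limits to define the coordinates for $\gamma^*$. Let $F$ and $Z^*$ be given by Proposition~\ref{homoclinic} for $\gamma^*$, and let $x^*$ be the position along $Z^*$.

Choose $R>0$ so small that, in all these coordinate systems, the states of
\[
\mathcal B=\{|\alpha|\le R,\ \|\omega\|\le R\}
\]
have $z$ and $x$ in the interior of $B_0$. Choose $T$ so large that $Z^*(t)$ is interior to $\mathcal B$ for $|t|\ge T-1$, and $x^*(t)=\alpha(t)\e_1$ for $t\le-T+1$. Then
\begin{equation}\label{gap}
F(x^*(-T))\ne F(x^*(-T+1)),\qquad\nabla F(x^*(-T))\ne0 .
\end{equation}
Fix a small $\eta\in\,]0,1[$. Let $B$ be a closed ball containing $B_0$ and the $2$-neighborhoods of the ranges of $z^*$ and $x^*$. Let $f$ be a coercive polynomial with $\|f-F\|_{C^1(B)}\le\eps$. Such an $f$ exists for every $\eps>0$: approximate $F$ by a polynomial, and add a small multiple of a higher even power of the norm. We will choose $\eps$ below.

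\emph{Step 1: excursions.} By Proposition~\ref{homoclinic}, there are $0<\alpha_-<\alpha_0<\alpha_+<R$ and $\delta\in\,]0,R[$ with the following properties. The solutions for $(\gamma^*,F)$ issued at time $-T$ from $[\alpha_-,\alpha_+]\times\{0\}$ stay at distance less than $\eta$ from $Z^*$ on $[-T,T]$, and end in the interior of $\mathcal B$. Those issued from $\alpha=\alpha_-$ and from $\alpha=\alpha_+$ end with $\alpha$-coordinates of opposite signs and of modulus greater than $\delta$.

By the compactness principle and uniqueness, these strict conditions persist. Precisely, if $\eps$ and $\delta'\in\,]0,R[$ are small enough and $n$ is large, they hold for $(\gamma,f)$ on $[\tau_n-T,\tau_n+T]$, with $Z^*(\cdot-\tau_n)$ in place of $Z^*$, for all initial states in
\[
\mathcal B'=\{\alpha_-\le\alpha\le\alpha_+,\ \|\omega\|\le\delta'\}.
\]
Call a continuous path of states \emph{wide} if it lies in $\mathcal B$ and joins $\{\alpha\le-\delta\}$ to $\{\alpha\ge\delta\}$. Call it \emph{narrow} if it lies in $\mathcal B'$ and joins the faces $\alpha=\alpha_\pm$. The flow from $\tau_n-T$ to $\tau_n+T$ thus sends narrow paths to wide paths.

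\emph{Step 2: waiting near the saddle.} We claim the following for $\eps$ small and $t'-t$ larger than a fixed constant. Every wide path at time $t$ has a subpath whose solutions stay in $\mathcal B$ on $[t,t']$ and form a narrow path at time $t'$.

To see this, compose the error term $\nabla f(z)-Az$ with the projection onto $B_0$. This does not change the system in $\mathcal B$. By \eqref{hyp}, all solutions of the modified system satisfy
\[
|\dot\alpha-r_+\alpha|\le K\eps,\qquad\tfrac d{dt}\|\omega\|\le-\rho\|\omega\|+K\eps .
\]
Take $K\eps\le\frac\rho2\min(\delta,\delta')$. Then $\|\omega\|$ stays at most $R$, and it is at most $\delta'$ at time $t'$. Once $|\alpha|\ge\delta$, it grows at exponential rate at least $\rho/2$. So the ends of the path reach $\alpha<-R$ and $\alpha>R$ at time $t'$. By the intermediate value theorem, some subpath becomes narrow. Its solutions never had $|\alpha|\ge R$, so they stayed in $\mathcal B$. This proves the claim.

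\emph{Step 3: conclusion.} Thin out $(\tau_n)$ so that $\tau_1$ and all the gaps are large. Start at time $0$ from the wide path $[-R,R]\times\{0\}$, and apply Steps 2 and 1 alternately. This produces nested compact intervals of initial states. A point of their intersection generates a bounded trajectory whose state is within $\eta$ of $Z^*(\cdot-\tau_n)$ on every $[\tau_n-T,\tau_n+T]$.

If $\eta$ and $\eps$ were taken small, \eqref{gap} shows that $|f(x(\tau_n-T))-f(x(\tau_n-T+1))|$ and $\|\nabla f(x(\tau_n-T))\|$ are bounded away from zero. All the assertions follow.
\end{proof}

\subsubsection{Trap avoidance}
No condition on $\beta$ is needed to avoid strict saddles.

\begin{theorem}\label{trap}
Let $\beta>0$ and assume \eqref{H0} and \eqref{Hg}. The set of $(x_0,v_0)$ for which the trajectory of \eqref{E} converges to a strict saddle is Lebesgue-null. Suppose moreover that $(\mathrm Q_-)$ holds, $f$ is definable, and each critical point is a local minimizer or a strict saddle. Then for almost every initial condition, the trajectory converges to a local minimizer if it is bounded.
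\end{theorem}
\begin{proof}
If $x(t)$ converges to a critical point $\bar x$, then $Z$ is bounded by Lemma~\ref{boundE}. So $\dot x$ is Lipschitz, hence tends to $0$, and $Z\to(\bar x,0)$.

Let $\bar x$ be a strict saddle, and apply Lemma~\ref{linear} to each eigenvalue of $\nabla^2f(\bar x)$. We obtain coordinates $(\alpha,\omega)$, with $\alpha$ of positive dimension, in which the linearized system satisfies $\frac d{dt}\|\alpha\|\ge\rho\|\alpha\|$ and $\frac d{dt}\|\omega\|\le\frac\rho2\|\omega\|$.

Let $U$ be a small open ball around $(\bar x,0)$. The difference of two solutions that stay in $U$ for $t\ge n$ satisfies the same inequalities up to errors $\frac\rho{10}(\|\alpha\|+\|\omega\|)$. For this difference,
\[
\tfrac d{dt}\big(\|\alpha\|-\|\omega\|\big)\ge\tfrac{7\rho}{10}\big(\|\alpha\|-\|\omega\|\big).
\]
Boundedness forces $\|\alpha\|\le\|\omega\|$ at time $n$. So the states at time $n$ of all such solutions lie on a Lipschitz graph over the $\omega$-space, which is a null set. The map $(x_0,v_0)\mapsto Z(n)$ is a local $C^1$ diffeomorphism, so the corresponding initial conditions form a null set. Take the union over $n\in\mathbb N$ and over countably many balls $U$ covering all strict saddle equilibria. The last assertion follows from Theorem~\ref{thmE}(iii).
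\end{proof}

\subsubsection{Convergence rate}
The {\L}ojasiewicz rates for the trajectory obtained in \cite{MFO} hold under $(\mathrm Q_-)$, including the borderline cases.

\begin{theorem}\label{rates}
In the setting of Theorem~\ref{thmE}(iii), let $f$ have {\L}ojasiewicz exponent $\theta\in[0,1[$ at the limit $x_\infty$.
\begin{itemize}
\item If $\theta\le\frac12$, then $\|x(t)-x_\infty\|=O(e^{-\lambda t})$ for some $\lambda>0$.
\item If $\theta>\frac12$, then $\|x(t)-x_\infty\|=O\big(t^{-\frac{1-\theta}{2\theta-1}}\big)$.
\end{itemize}
\end{theorem}
\begin{proof}
Put $\bar\theta=\max(\theta,\frac12)$ and use $\psi(s)=Ks^{1-\theta}$ in \eqref{tail}. For large $t$ we get $\dot Y\le-Y^{2\bar\theta}/K$ and $\|x(t)-x_\infty\|\le KY(t)^{1-\bar\theta}$. Integrate the first inequality and insert the result in the second.
\end{proof}

\subsection{Algorithmic scheme}
With a stepsize $h>0$, dampings $\gamma_k\in[c,C]$ and $v_k=(x_k-x_{k-1})/h$, the scheme proposed in \cite{MFO} is
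\begin{equation}\label{Ed}\tag{ISEHD-Disc}
\frac{v_{k+1}-v_k}h+\gamma_kv_{k+1}+\beta\,\frac{\nabla f(x_k)-\nabla f(x_{k-1})}h+\nabla f(x_k)=0 .
\end{equation}
For $L$-Lipschitz $\nabla f$, it is analyzed there under $\beta+h/2<c/L$, which excludes $\beta\ge c/L$ for every stepsize. The following result complements that one with a range of $\beta$ that does not depend on $L$.

\begin{theorem}\label{discE}
Let $f$ satisfy \eqref{H0}, with $\nabla f$ $L$-Lipschitz. Let $\beta>0$ and
\begin{equation}\label{step}
0<h<\frac{c\,\big(4-\beta(\sqrt C-\sqrt c)^2\big)}{2L\,(1+\beta\sqrt{cC})}.
\end{equation}
The iterates of \eqref{Ed} have these properties:
\begin{enumerate}
\item The sequences $\|\nabla f(x_k)\|$ and $\|x_{k+1}-x_k\|$ belong to $\ell^2$.
\item If $f$ is definable and $(x_k)$ is bounded, they belong to $\ell^1$, and $x_k$ converges to a critical point.
\end{enumerate}
\end{theorem}
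\begin{proof}
The reduction to $\beta=1$ replaces $(h,L)$ by $(h/\beta,\beta^2L)$ and preserves \eqref{step}. Put $(z_k,q_k)=(x_k,v_k+\nabla f(x_{k-1}))$ and $u_k=(z_{k+1}-z_k)/h$. With $b_1,b_2$ evaluated at $\gamma_k$, the scheme reads
\begin{equation}\label{Sd}
u_k=b_1q_{k+1}-\nabla f(z_k),\qquad q_{k+1}-q_k=h\,(-q_{k+1}+b_2u_k).
\end{equation}
Let $N_k^2=\|u_k\|^2+\|q_{k+1}\|^2$. By \eqref{Sd}, the norms of $\nabla f(z_k)$, $q_k$, $\nabla f(x_k)$ and $x_{k+1}-x_k$ are at most $KN_k$.

(i) Take $m$ as in \eqref{discr} and $V_k=V(z_k,q_k)$. The descent lemma and the convexity of $\|\cdot\|^2$ give
\[
V_k-V_{k+1}\ge h\Big[\big(1-\tfrac{Lh}2\big)\|u_k\|^2-(b_1+mb_2)\dotp{q_{k+1}}{u_k}+m\|q_{k+1}\|^2\Big].
\]
By \eqref{discr} and \eqref{step}, the right-hand side is at least $N_k^2/K$. Hence $V_k$ decreases to a limit $V_\infty$, and $(N_k)\in\ell^2$.

(ii) If $V_k=V_\infty$ for some $k$, then $N_k$ is eventually zero. Otherwise apply Lemma~\ref{definable} to $V$ on the cluster set of $(z_k,q_k)$. Since $\|\nabla V(z_k,q_k)\|\le KN_k$, concavity gives $\psi(V_k-V_\infty)-\psi(V_{k+1}-V_\infty)\ge N_k/K$ for large $k$. Thus $(N_k)\in\ell^1$.
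\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Inertial System with Implicit Hessian Damping}\label{sec:I}

\subsection{Continuous-time dynamics}

\begin{theorem}\label{thmI}
Let $\beta>0$ and let $\gamma$ obey \eqref{Hg}. For every $f$ satisfying \eqref{H0}:
\begin{enumerate}
\item Each initial condition generates a unique global trajectory $x$ of \eqref{I}.
\item If $\beta(\sqrt C-\sqrt c)^2<4$, then $\dot x$ and $\nabla f\circ(x+\beta\dot x)$ belong to $L^2$. If in addition $x$ is bounded, then $\nabla f\circ x\in L^2$, both $\dot x$ and $\nabla f\circ x$ tend to zero, and $f(x(t))$ has a limit.
\item If $(\mathrm Q_+)$ holds, $f$ is definable and $x$ is bounded, the conclusions of Theorem~\ref{thmE}(iii) hold.
\end{enumerate}
Conversely:
\begin{enumerate}[start=4]
\item If $\gamma$ is uniformly continuous and $(\mathrm Q_+)$ fails, the conclusion of Theorem~\ref{thmE}(iv) holds for \eqref{I}.
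\end{enumerate}
Theorems~\ref{trap} and~\ref{rates} also hold for \eqref{I}, with $(\mathrm Q_+)$ in place of $(\mathrm Q_-)$.
\end{theorem}

\begin{remark}
By Corollary~\ref{cor}, the exact range for the class \eqref{Hg} is again $\beta(\sqrt C-\sqrt c)^2\le4$. Item (ii) of that corollary shows how the two systems differ beyond it. The explicit one can fail only if $\gamma$ keeps decreasing quickly, and the implicit one only if $\gamma$ keeps increasing quickly.
\end{remark}

\begin{proof}
The arguments of Section~\ref{sec:E} apply with $\sigma=1$. In (ii), one passes from $z$ to $x=z-q$ by the local Lipschitz continuity of $f$ and $\nabla f$. In (iv), uniform continuity makes each $\gamma^*\in\Gamma$ continuous, so that $b_1$ is continuous as Section~\ref{sec:nec} requires. It remains to prove the implicit versions of Lemmas~\ref{boundE}, \ref{monE} and~\ref{tanE}.

\emph{Lemma~\ref{boundE}.} Let $U_n$ be the $L^2$ norm of $u$ and $M_n$ the maximum of $\|q\|$ on $[n,n+1]$. Average $q=\dot x$ over subintervals of length $\ell\le1$, and use $\dot q=u-q$. This gives
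\[
M_n\le\frac2\ell\sup\|x\|+\sqrt\ell\,(U_n+M_n).
\]
So for every $\eps>0$ we have $M_n\le\eps U_n+K_\eps$. Since $\frac d{dt}f(z)\le-\frac12\|u\|^2+K\|q\|^2$, a small $\eps$ yields a constant $K'$ with
\[
f(z(n+1))\le f(z(n))-\tfrac14U_n^2+K' .
\]
If $U_n^2\ge4K'$, then $f(z(n+1))\le f(z(n))$. Otherwise $M_n$ is bounded by a fixed constant, and hence so is $f(z(n+1))$, because $z=x+q$. Thus $f(z(n))$ is bounded above. As $\inf f>-\infty$, the sequence $U_n$ is bounded, and so is $M_n$.

\emph{Lemma~\ref{monE}.} (i) For $\mu=4$, the right-hand side of \eqref{ratio} equals $2\gamma>0$ at $r=-2$, and it is negative for very negative $r$. Backward invariance gives a bounded solution $r\le-2$ on $\R$. Take $X=-e^{\int_0^tr}$ and $v=rX$. Then $z=X+v\ge v/2>0$ and $\dot z=bv-4z\le-v<0$. Every state is reachable, so we conclude by steering as before.

(ii) We have $X,v>0$, so $z^+=X+v>0$ and $\dot z^+=(b+C)v+CX>0$.

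(iii) The state $(1,1)$ corresponds to $(X,v)=(0,1)$, for which $\alpha=1/(r_+-r_-)>0$.

\emph{Lemma~\ref{tanE}.} At $t_1$, the fourth and fifth coordinates of $(q,g,\dot g)$ are $(0,0,1)$ and $(1,0,0)$, and $g_2\ne0$. Hence $q,g,\dot g$ are independent, and $b\ne0$, on a small open interval $J$ containing $t_1$.

Suppose $\xi=\phi u=\phi b\,q-\phi g$ on $J$. Since $\xi,q,g$ are $C^1$, so are $\phi$ and $\phi b$. Using $\dot q=-\gamma q-g$, the first equation of \eqref{var} gives
\[
\pi=\zeta q-\chi g,\qquad\chi=\phi+\dot\phi/b,
\]
for some function $\zeta$. Both $\zeta$ and $\chi$ are $C^1$, because $\pi$ is. The second equation becomes
\[
\dot\zeta\,q-(\zeta+\dot\chi+\gamma\chi)\,g+(\phi-\chi)\,\dot g=0 .
\]
Therefore $\chi=\phi$, so $\phi$ is constant, and $\zeta=-\gamma\phi$ is constant too. As $\gamma$ is not constant on $J$, we get $\phi=\chi=\zeta=0$. Thus $(\xi,\pi)=0$, a contradiction.
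\end{proof}

\subsection{Algorithmic scheme}
With the same notation as before, the implicit scheme of \cite{MFO} is
\begin{equation}\label{Id}\tag{ISIHD-Disc}
\frac{v_{k+1}-v_k}h+\gamma_kv_{k+1}+\nabla f(x_k+\beta v_k)=0 .
\end{equation}

\begin{theorem}\label{discI}
Theorem~\ref{discE} holds for \eqref{Id} under the same hypotheses.
\end{theorem}
\begin{proof}
The variables $(z_k,q_k)=(x_k+v_k,v_k)$ satisfy \eqref{Sd} with $(b_1,b_2)=(b,1)$. The rest of the proof is unchanged.
\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Conclusion and Perspectives}\label{sec:end}
For definable objectives, the convergence of bounded trajectories is decided by a scalar quadratic form that depends only on the two dampings. A trajectory whose velocity vanishes always converges (Proposition~\ref{local}). The only obstruction is a recurrent excursion, sustained by the variations of the viscous damping.

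We leave the following questions open:
\begin{itemize}
\item What is the least dimension in which Theorem~\ref{thmE}(iv) holds?
\item Is uniform continuity needed in Theorem~\ref{thmI}(iv)?
\item What is the exact convergence condition for the discrete schemes at a fixed stepsize? We do not claim that \eqref{step} is sharp.
\end{itemize}

\end{document}
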